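\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{An elementary analysis of the FETI-DP preconditioner\\
for a full DG discretization in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-dimensional elliptic problem is discretized by the piecewise linear
symmetric interior penalty method with a sufficiently large penalty. The
coefficient is constant on each subdomain of a geometrically conforming, shape
regular polygonal partition, and the local meshes are shape regular,
quasi-uniform and matching. Dryja, Galvis and Sarkis showed that their FETI-DP
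method for this problem has condition number at most
$C(1+\max_i\log(H_i/h_i))^2$, with $C$ independent of the mesh sizes $h_i$, the
subdomain diameters $H_i$ and the coefficient. A short, self-contained proof of
this theorem is given. The jump across an interface is extended into a
subdomain by an explicit formula, made of one reflection and one cutoff, and
the energy of the extension is bounded by counting differences of nodal values.
No conforming finite element space, fractional Sobolev norm, trace theorem or
extension theorem is used.
\end{abstract}

\section{Introduction}

The subject of this paper is a second order elliptic Dirichlet problem in a
plane polygon $\Omega$, divided into shape regular polygonal subdomains
$\Omega_i$ of diameter $H_i$ in a geometrically conforming way. The coefficient
is an arbitrary positive constant in each subdomain. The problem is discretized
by the piecewise linear symmetric interior penalty discontinuous Galerkin (DG)
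method \cite{Arnold}, on matching quasi-uniform meshes of size $h_i$. Dryja,
Galvis and Sarkis \cite{DGS} designed a FETI-DP method for this discretization
and proved that its condition number is at most $CL^2$, where
\[
L:=1+\max_i\log(H_i/h_i).
\]
Our goal is a simpler proof of their theorem. We keep their method and their
full range of scaling exponents, and we allow subdomain edges that are broken
lines and any number of elements at a subdomain corner.

The proof in \cite{DGS} refines every element, according to four cases, and
passes to continuous functions on the refined mesh and back with three
interpolation operators, in the manner of \cite{CMW,Sarkis}. It then compares
two kinds of discrete harmonic extension and finishes with the $H^{1/2}_{00}$
estimates of \cite{DGS13}, which rest on the conforming theory of \cite{TW}.
Related bounds are known for BDDC preconditioners for DG methods
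\cite{DD,BPS} and for isogeometric patches coupled by DG terms \cite{ST}; these
also draw on the conforming theory. For hybrid methods, Badia, Droniou, Manyer
and Tushar \cite{BDMT} avoid conforming spaces by means of a discrete
$H^{1/2}$ seminorm, with trace, lifting and truncation theorems for it.

The proof given here uses no norm on the interface. What FETI-DP requires is a
function of small energy in $\Omega_i$ that equals the difference $w_i-w_j$ of
two local functions on a straight piece of the common edge, and vanishes on the
rest of $\partial\Omega_i$. We take
\begin{equation}\label{idea}
z=\theta\,(w_i-w_j\circ R),
\end{equation}
where $R$ is the reflection in that piece and $\theta$ is a cutoff. Since the
nodal values of a DG function can be prescribed freely, \eqref{idea} can be
applied node by node, reading $w_j$ at any node near the reflected point. The
meshes need not be symmetric, and the two layers of unknowns on the interface
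are treated alike. Both factors $L$ come from a single elementary sum,
\eqref{logsum} below.

The ingredients have well-known sources. The algebraic part is the standard one
of \cite{MT} and \cite[Chapter~6]{TW}. Reflection is the classical way of
extending functions, and cutoffs whose gradient is bounded by the inverse
distance to the vertices are standard in substructuring \cite{DSW,TW}. Closest
in outline is the analysis of conforming elements by Klawonn, Rheinbach and
Widlund \cite{KRW}, where such a cutoff is combined with Jones' extension
theorem. Lemma~\ref{osc} is a form of Brenner's discrete Sobolev inequality
\cite{Brenner}. We prove it by averaging over segments, as in
\cite[Lemma~7.16]{GT}; a discrete argument of this kind also appears in
\cite{BDMT}. Comparing a DG form with a graph Laplacian is likewise a known
device, see for instance \cite{PKD}. The contribution of this paper is to show
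that the nodal formula \eqref{idea} replaces both the passage to a conforming
space and the trace and extension theory.

Sections~\ref{s2} and \ref{s3} recall the discretization and the Schur
complements. Section~\ref{s4} recalls the preconditioner, states the main
result, Theorem~\ref{main}, and reduces it to Lemma~\ref{key}. That lemma is
proved in Section~\ref{s5}. Numerical tests of the method can be found in
\cite{DGS}.

\section{Differential problem and DG discretization}\label{s2}

\subsection{Differential problem}\label{s21}

Let $\overline\Omega=\bigcup_{i=1}^N\overline\Omega_i$, where the $\Omega_i$
are disjoint connected Lipschitz polygons. Given constants $\rho_i>0$ and
$f\in L^2(\Omega)$, we seek $u\in H^1_0(\Omega)$ with
\[
\sum_{i=1}^N\int_{\Omega_i}\rho_i\nabla u\cdot\nabla v\,dx=\int_\Omega fv\,dx
\qquad\text{for all }v\in H^1_0(\Omega).
\]
The partition is geometrically conforming: two subdomains whose boundaries meet
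share either one corner or one edge. An edge is a polygonal arc, not
necessarily straight, and its two endpoints are corners. We write
$E_{ij}=E_{ji}$ for the common edge of $\Omega_i$ and $\Omega_j$ without its
endpoints, and $\mathcal J_i$ for the set of those $j$ for which there is such
an edge. The arc $E_{ij}$ meets neither $\partial\Omega$ nor the closure of
another edge.

As in \cite{DGS}, the subdomains are shape regular. We give this term its
customary meaning \cite[Chapter~4]{TW}: each $\overline\Omega_i$ is the union
of a bounded number of triangles of a conforming coarse triangulation of
$\Omega$ whose angles are at least $\alpha>0$. Only two consequences are used.
\begin{itemize}
\item[(G1)] Each $\overline\Omega_i$ is the union of a bounded number of
triangles of area comparable to $H_i^2$.
\item[(G2)] Each $E_{ij}$ is a disjoint union of straight segments $\sigma$, a
bounded number for each subdomain. The two closed isosceles triangles with base
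$\bar\sigma$ and base angles $\alpha/2$ lie, apart from their base, one in
$\Omega_i$ and the other in $\Omega_j$.
\end{itemize}
For (G2), take the coarse sides along $E_{ij}$ and assign each coarse vertex in
$E_{ij}$ to one of the two sides that end there.

\subsection{Discrete problem}

Let $\mathcal T_h^i$ be a shape regular, quasi-uniform triangulation of
$\Omega_i$ by closed triangles, called elements, with largest diameter $h_i$.
Together these meshes form a conforming triangulation of $\Omega$. We denote by
$X(\Omega)$ the space of functions that are linear on each element, with no
continuity or boundary condition.

We write $A\preceq B$ for $A\le CB$, where $C$ depends only on the constants in
(G1) and (G2), on the shape regularity and quasi-uniformity of the
$\mathcal T_h^i$, and on the penalty parameter $\delta$ below. We write
$A\asymp B$ if $A\preceq B\preceq A$. For $j\in\mathcal J_i$ the two meshes
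share an element side, so $h_i\asymp h_j$.

Let $\mathcal E_h^i$ be the set of sides of the elements of $\mathcal T_h^i$.
For $e\in\mathcal E_h^i$, of length $h_e$, fix an element
$\tau\in\mathcal T_h^i$ with side $e$ and outward normal $n$. Put
$[u]=u_\tau-u_{\tau'}$, where $\tau'$ is the element across $e$, or
$[u]=u_\tau$ if $e\subset\partial\Omega$. Let $\{\partial_nu\}$ be the mean of
$\nabla u\cdot n$ over the one or two elements of $\mathcal T_h^i$ with side
$e$. Set $l_e=2$ if $e$ lies in some $\bar E_{ij}$ and $l_e=1$ otherwise. The
local forms of \cite{DGS} are
\begin{align*}
d_i(u,v)&=\rho_i\sum_{\tau\in\mathcal T_h^i}\int_\tau\nabla u\cdot\nabla v\,dx
+\rho_i\sum_{e\in\mathcal E_h^i}\frac{\delta}{l_eh_e}\int_e[u][v]\,ds,\\
a_i'(u,v)&=d_i(u,v)-\rho_i\sum_{e\in\mathcal E_h^i}\frac1{l_e}
\int_e\big(\{\partial_nu\}[v]+\{\partial_nv\}[u]\big)\,ds .
\end{align*}
The discrete solution $u^*\in X(\Omega)$ satisfies
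$\sum_ia_i'(u^*,v)=\int_\Omega fv\,dx$ for all $v\in X(\Omega)$.

\begin{lemma}\label{coercive}
There is a $\delta_0\ge1$, depending only on the shape regularity of the
meshes, such that $\frac12d_i(u,u)\le a_i'(u,u)\le\frac32d_i(u,u)$ for all
$\delta\ge\delta_0$, all $i$ and all $u\in X(\Omega)$.
\end{lemma}

\begin{proof}
The gradient is constant on each element, so
$h_e\|\nabla u_\tau\|_{L^2(e)}^2\le c\|\nabla u\|_{L^2(\tau)}^2$ for each side
$e$ of $\tau$. The Cauchy--Schwarz inequality then gives
$|a_i'(u,u)-d_i(u,u)|\le c'\delta^{-1/2}d_i(u,u)$, where $c$ and $c'$ depend
only on the shape regularity.
\end{proof}

From now on $\delta\ge\delta_0$.

\section{Local spaces and Schur complement matrices}\label{s3}

A \emph{node} is a pair $p=(\tau,x_p)$ of an element and one of its vertices;
we call $x_p$ its location. The degrees of freedom of $u\in X(\Omega)$ are the
values $u(p):=u_\tau(x_p)$.

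\begin{definition}[Local nodes and spaces]
For $j\in\mathcal J_i$, let $\mathcal N_{ij}=\mathcal N_{ji}$ be the set of
nodes $(\tau,x)$ such that $x$ lies on a side of $\tau$ contained in
$\bar E_{ij}$. Here $\tau$ may belong to either subdomain. The nodes of
$\mathcal N_{ij}$ located at the endpoints of the edge are \emph{primal} and
form the nonempty set $\Pi_{ij}$. The others are \emph{dual} and form the set
$\Delta_{ij}$. Let $\Omega_i'$ consist of the nodes of all elements of
$\mathcal T_h^i$ together with the sets $\mathcal N_{ij}$, $j\in\mathcal J_i$.
Let $W_i$ be the space of real functions on $\Omega_i'$, and let
\[
\tilde W:=\Big\{w=\{w_i\}\in\prod_{i=1}^NW_i:\
w_i=w_j\text{ on }\Pi_{ij}\text{ for all $i$ and all }j\in\mathcal J_i\Big\}.
\]
\end{definition}

The forms $a_i'$ and $d_i$ involve only nodes of $\Omega_i'$. They are
therefore defined on $W_i$, and Lemma~\ref{coercive} holds there. The form
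$\tilde a(w,w):=\sum_ia_i'(w_i,w_i)$ is positive definite on $\tilde W$.
Indeed, if it vanishes then each $w_i$ is constant, the constants agree because
of the primal nodes, and they are zero because of the penalty on
$\partial\Omega$.

For $w\in\tilde W$, let $w_\Delta$ be the family of the restrictions of the
$w_i$ to $\bigcup_{j\in\mathcal J_i}\Delta_{ij}$, and let $W_\Delta$ be the
space of such families. A vector $u\in W_\Delta$ thus has two values, $u_i(p)$
and $u_j(p)$, at each $p\in\Delta_{ij}$. The method uses two Schur complements
on $W_\Delta$. They are the symmetric positive definite matrices given by
\begin{align}
\|u\|_{\tilde S}^2&=\min\{\tilde a(w,w):\ w\in\tilde W,\ w_\Delta=u\},
\label{Stilde}\\
\|u\|_{S'_\Delta}^2&=\min\{\tilde a(w,w):\ w\in\tilde W,\ w_\Delta=u,\
w=0\text{ at all primal nodes}\}.\label{Sprime}
\end{align}
Here $\|u\|_A^2=\langle Au,u\rangle$, with the Euclidean inner product. The
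matrix $S'_\Delta$ has one diagonal block for each subdomain.

\section{The FETI-DP method with corner constraints}\label{s4}

There is one Lagrange multiplier for each dual node. If $p\in\Delta_{ij}$ and
the element of $p$ lies in $\overline\Omega_i$, the corresponding row of the
jump matrix $B$ is
\[
(Bu)(p)=u_i(p)-u_j(p),\qquad u\in W_\Delta .
\]
The vectors $w\in\tilde W$ with $Bw_\Delta=0$ represent the functions of
$X(\Omega)$. Enforcing this constraint by multipliers and eliminating all other
unknowns turns the discrete problem into a linear system with the matrix
\[
F:=B\tilde S^{-1}B^T .
\]

\subsection{The Dirichlet preconditioner}

Fix $\beta\in[1/2,\infty)$. Let $D$ be the diagonal matrix on $W_\Delta$ that
multiplies $u_i(p)$, $p\in\Delta_{ij}$, by
$D_{ij}:=\rho_j^\beta/(\rho_i^\beta+\rho_j^\beta)$. Since
$D_{ij}\le\min\{1,(\rho_j/\rho_i)^\beta\}$ and $2\beta\ge1$,
\begin{equation}\label{weights}
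\rho_iD_{ij}^2\le\min\{\rho_i,\rho_j\}.
\end{equation}
The preconditioner of \cite{DGS} and the associated jump operator are
\[
M^{-1}:=BDS'_\Delta DB^T,\qquad P:=DB^TB .
\]
From $D_{ij}+D_{ji}=1$ we get $BDB^T=I$. In particular $DB^T$ is injective, and
$M^{-1}$ is positive definite. Explicitly,
\begin{equation}\label{P}
(Pu)_i(p)=D_{ij}\big(u_i(p)-u_j(p)\big),\qquad p\in\Delta_{ij}.
\end{equation}

\begin{theorem}[Dryja, Galvis and Sarkis \cite{DGS}]\label{main}
Under the assumptions of Section~\ref{s2}, every vector $\lambda$ of
multipliers satisfies
\[
\langle M\lambda,\lambda\rangle\le\langle F\lambda,\lambda\rangle\le
C\Big(1+\max_i\log\frac{H_i}{h_i}\Big)^2\langle M\lambda,\lambda\rangle .
\]
The constant $C$ does not depend on $\lambda$, $N$, the $h_i$, the $H_i$, the
$\rho_i$ or $\beta\ge1/2$.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{easy} and \ref{key} below. For $u=DB^TM\lambda$ we have
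$Bu=M\lambda$ and $\|u\|_{S'_\Delta}=\|\lambda\|_M$. By Lemma~\ref{easy},
\[
\|\lambda\|_M^2=\langle B^T\lambda,u\rangle\le\|\lambda\|_F\|u\|_{\tilde S}
\le\|\lambda\|_F\|\lambda\|_M .
\]
For $u=\tilde S^{-1}B^T\lambda$ we have $\|u\|_{\tilde S}=\|\lambda\|_F$. By
Lemma~\ref{key},
\[
\|\lambda\|_F^2=\langle\lambda,Bu\rangle\le\|\lambda\|_M\|Bu\|_{M^{-1}}
=\|\lambda\|_M\|Pu\|_{S'_\Delta}\preceq L\,\|\lambda\|_M\|\lambda\|_F .
\qedhere
\]
\end{proof}

\begin{lemma}\label{easy}
$\|u\|_{\tilde S}\le\|u\|_{S'_\Delta}$ for all $u\in W_\Delta$.
\end{lemma}

\begin{proof}
The minimum in \eqref{Stilde} is over a larger set than the one in
\eqref{Sprime}.
\end{proof}

\begin{lemma}\label{key}
$\|Pu\|_{S'_\Delta}\preceq L\,\|u\|_{\tilde S}$ for all $u\in W_\Delta$.
\end{lemma}

The next section is devoted to this lemma.

\section{Reflection and cutoff}\label{s5}

We begin by expressing the energy through differences of nodal values.

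\begin{definition}[Links]
A \emph{link} of $\Omega_i'$ joins two nodes of one element of
$\mathcal T_h^i$, or two nodes $(\tau,x)$ and $(\tau',x)$ whose elements share
a side in $\mathcal E_h^i$. Links of the second kind are \emph{jump links}. Let
$\mathcal L_i$ be the set of links, each with a fixed orientation. For
$\ell=(p,q)\in\mathcal L_i$ and $u\in W_i$, put
\[
x_\ell:=x_p,\qquad \partial_\ell u:=u(p)-u(q),\qquad
|u|_i^2:=\sum_{\ell\in\mathcal L_i}(\partial_\ell u)^2 .
\]
\end{definition}

By scaling, $\|\nabla u\|_{L^2(\tau)}^2$ is comparable to the sum of
$(\partial_\ell u)^2$ over the three links of $\tau$. For
$e\not\subset\partial\Omega$, the term $h_e^{-1}\|[u]\|_{L^2(e)}^2$ is
comparable to the sum over the two jump links across $e$. So
Lemma~\ref{coercive} gives, for $u\in W_i$,
\begin{equation}\label{equiv}
\rho_i|u|_i^2\preceq a_i'(u,u),\qquad\text{and}\qquad
a_i'(u,u)\preceq\rho_i|u|_i^2\ \text{ if $u=0$ at the nodes on }\partial\Omega .
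\end{equation}

Let $h$ be a number with $h_i\le h\preceq h_i$. An element of $\mathcal T_h^i$
has diameter at most $h$ and area $\asymp h^2$, and it takes part in at most
nine links. Comparing areas, we obtain
\begin{equation}\label{count}
\#\{\ell\in\mathcal L_i:\ |x_\ell-x|\le th\}\preceq t^2
\qquad(x\in\mathbb R^2,\ t\ge1).
\end{equation}
It follows that, for $x\in\overline\Omega_i$,
\begin{equation}\label{logsum}
\sum_{\ell\in\mathcal L_i}\omega_x(\ell)^2\preceq L,
\qquad\text{where}\quad\omega_x(\ell):=\frac{h}{h+|x_\ell-x|}.
\end{equation}
Indeed, for each integer $k\ge0$ there are $\preceq4^k$ links with
$2^{-k-1}<\omega_x(\ell)\le2^{-k}$, and there are none if $2^k>1+H_i/h$.

We say that a node $p\in\Omega_i'$ is \emph{near} a point
$x\in\overline\Omega_i$ if some element of $\mathcal T_h^i$ contains both $x_p$
and $x$. For $u\in W_i$ we set
\[
g_u(x):=\sum_{\ell\in\mathcal L_i,\ |x_\ell-x|\le2h}|\partial_\ell u| .
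\]

\begin{lemma}\label{step}
Let the segment $[x,y]\subset\overline\Omega_i$ have length at most $h$, and
let $p,q\in\Omega_i'$ be near $x$ and $y$, respectively. Then
$|u(p)-u(q)|\le g_u(x)$ for all $u\in W_i$.
\end{lemma}

\begin{proof}
The elements of $\mathcal T_h^i$ that meet $[x,y]$ lie within distance $2h$ of
$x$, and their union is connected. Hence $x_p$ and $x_q$ are joined by a chain
of their sides, and each side carries a link. Any two nodes of $\Omega_i'$ at
the same vertex are joined by jump links at that vertex: the elements of
$\mathcal T_h^i$ around it form a single fan, and a node from a neighboring
subdomain is linked to one of them. So there is a path of distinct links from
$p$ to $q$, all of which occur in $g_u(x)$.
\end{proof}

\begin{lemma}\label{osc}
For $u\in W_i$ we have
$\osc u:=\max_{\Omega_i'}u-\min_{\Omega_i'}u\preceq L^{1/2}|u|_i$.
\end{lemma}

\begin{proof}
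Let $T$ be one of the triangles in (G1), and let $u_T$ be the mean over $T$ of
the piecewise linear function that $u$ defines on $\Omega_i$. Let $x\in T$ and
let $p$ be near $x$. For $y\in T$ put $y_k=x+\frac kK(y-x)$, where
$K=\lceil H_i/h\rceil\asymp H_i/h$. The value $u(y)$ is a convex combination of
values at nodes near $y$. Lemma~\ref{step}, applied to the segments
$[y_k,y_{k-1}]$, therefore gives
\[
|u(p)-u(y)|\le\sum_{k=1}^Kg_u(y_k).
\]
We average this over $y\in T$. The point $y_k$ then ranges uniformly over a
triangle of area $(k/K)^2|T|\asymp k^2h^2$, which lies within distance $kh$ of
$x$. Thus a given link $\ell$ occurs in $g_u(y_k)$ for a fraction
$\preceq k^{-2}$ of the points $y$. It does not occur at all unless
$|x_\ell-x|\le(k+2)h$, which implies $k\ge1/(4\omega_x(\ell))$. By the
Cauchy--Schwarz inequality and \eqref{logsum},
\[
|u(p)-u_T|\preceq\sum_{\ell\in\mathcal L_i}|\partial_\ell u|
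\sum_{k\ge1/(4\omega_x(\ell))}k^{-2}
\preceq\sum_{\ell\in\mathcal L_i}|\partial_\ell u|\,\omega_x(\ell)
\preceq L^{1/2}|u|_i .
\]
With $x=x_p$, this compares each nodal value with one of the means. With
$x\in T\cap T'$, it compares the means over two triangles that meet. The lemma
follows, because $\overline\Omega_i$ is connected and the number of triangles
is bounded.
\end{proof}

We can now carry out the construction \eqref{idea}.

\begin{lemma}\label{extension}
Let $\sigma\subset E_{ij}$ be one of the segments in {\rm(G2)}, and let
$w_i\in W_i$ and $w_j\in W_j$ agree on $\Pi_{ij}$. Then there is a $z\in W_i$
such that
\begin{equation}\label{values}
z(p)=\begin{cases}
w_i(p)-w_j(p)&\text{if }p\in\Delta_{ij}\text{ and }x_p\in\sigma,\\
0&\text{if }x_p\in\partial\Omega_i\setminus\sigma,
\end{cases}
\end{equation}
and $|z|_i^2\preceq L^2\big(|w_i|_i^2+|w_j|_j^2\big)$.
\end{lemma}

\begin{proof}
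We use $h=\max\{h_i,h_j\}$ in both subdomains. Let $R$ be the reflection in the
line through $\sigma$. The two isosceles triangles in (G2) are then
$Q\subset\overline\Omega_i$ and $RQ\subset\overline\Omega_j$.

\smallskip
\emph{The cutoff.} Let $c_1,c_2$ be the endpoints of $\sigma$, and put
$s(x)=\dist(x,\sigma)$ and $r(x)=\min_k|x-c_k|$. Define
$\theta:\overline\Omega_i\to[0,1]$ by
\[
\theta(x)=\max\Big\{0,\ 1-\frac{s(x)}{r(x)\sin(\alpha/2)}\Big\}
\qquad\text{for }x\ne c_1,c_2,
\]
and let $\theta(c_k)$ be $1$ if $c_k\in\sigma$ and $0$ otherwise. The
inequality $s<r\sin(\alpha/2)$ describes the interior of the rhombus
$Q\cup RQ$. Hence $\theta=1$ on $\sigma$, while $\theta=0$ outside $Q$ and on
$\partial\Omega_i\setminus\sigma$.

We regard $\theta$ as an element of $W_i$ by setting $\theta(p)=\theta(x_p)$.
Let the nodes of a link $\ell$ be located at $x=x_\ell$ and $y$. The functions
$s$ and $r$ are $1$-Lipschitz and $s\le r$. So if $r(x)>h$, then
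\[
\Big|\frac{s(x)}{r(x)}-\frac{s(y)}{r(y)}\Big|
\le\frac{|s(x)-s(y)|}{r(x)}+\frac{s(y)}{r(y)}\,\frac{|r(y)-r(x)|}{r(x)}
\le\frac{2h}{r(x)} .
\]
If $r(x)\le h$, we use $|\partial_\ell\theta|\le1$. In both cases
$|\partial_\ell\theta|\preceq\omega_{c_1}(\ell)+\omega_{c_2}(\ell)$, and
\eqref{logsum} gives
\begin{equation}\label{theta}
|\theta|_i^2\preceq L .
\end{equation}

\emph{The reflection.} For each $p\in\Omega_i'$ with $x_p\in Q$, choose a node
$p^*\in\Omega_j'$ near $Rx_p$. If $p\in\mathcal N_{ij}$, then
$x_p\in\bar\sigma$ is fixed by $R$, and we choose $p^*=p$. Set
\[
\varphi(p)=\begin{cases}w_i(p)-w_j(p^*)&\text{if }x_p\in Q,\\
0&\text{otherwise,}\end{cases}
\qquad\qquad z(p)=\theta(p)\,\varphi(p).
\]
Then \eqref{values} holds. Since $w_i$ and $w_j$ take a common value at a
primal node, Lemma~\ref{osc} gives
\begin{equation}\label{sup}
m:=\max|\varphi|\le\osc w_i+\osc w_j\preceq L^{1/2}\big(|w_i|_i+|w_j|_j\big).
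\end{equation}

\emph{The energy.} Let $\ell=(p,q)\in\mathcal L_i$. If one of its nodes lies
outside $Q$, then $\theta$ vanishes there and
$|\partial_\ell z|\le m|\partial_\ell\theta|$. If both lie in $Q$, then
$[Rx_p,Rx_q]\subset RQ\subset\overline\Omega_j$, and Lemma~\ref{step} in
$\Omega_j$ yields
\begin{equation}\label{link}
|\partial_\ell z|\le m|\partial_\ell\theta|+|\partial_\ell\varphi|
\le m|\partial_\ell\theta|+|\partial_\ell w_i|+g_{w_j}(Rx_\ell).
\end{equation}
By \eqref{count} in $\Omega_j$, each sum $g_{w_j}(Rx_\ell)$ has a bounded
number of terms. By \eqref{count} in $\Omega_i$, and because $R$ is an
isometry, each link of $\mathcal L_j$ occurs in a bounded number of these sums.
Squaring and adding over $\ell$, we get
\[
|z|_i^2\preceq m^2|\theta|_i^2+|w_i|_i^2+|w_j|_j^2 .
\]
Inserting \eqref{theta} and \eqref{sup} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
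Let $w\in\tilde W$ attain the minimum in \eqref{Stilde}. For each $i$ and each
segment $\sigma\subset E_{ij}$, let $z_{i,\sigma}\in W_i$ be given by
Lemma~\ref{extension}, and put
\[
v_i=\sum_{j\in\mathcal J_i}\ \sum_{\sigma\subset E_{ij}}D_{ij}\,z_{i,\sigma}.
\]
A dual node is located on exactly one of the segments. A primal node, or a node
on $\partial\Omega$, is located on none. By \eqref{values} and \eqref{P}, the
family $v=\{v_i\}$ satisfies $v_\Delta=Pu$, and it vanishes at all primal nodes
and at all nodes on $\partial\Omega$. It is therefore admissible in
\eqref{Sprime}. Each subdomain has a bounded number of segments, so
\eqref{equiv}, Lemma~\ref{extension} and \eqref{weights} give
\begin{align*}
\|Pu\|_{S'_\Delta}^2\preceq\sum_i\rho_i|v_i|_i^2
&\preceq L^2\sum_i\sum_{j\in\mathcal J_i}\rho_iD_{ij}^2
\big(|w_i|_i^2+|w_j|_j^2\big)\\
&\preceq L^2\sum_i\rho_i|w_i|_i^2
\preceq L^2\,\tilde a(w,w)=L^2\|u\|_{\tilde S}^2 .\qedhere
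\end{align*}
\end{proof}

This completes the proof of Theorem~\ref{main}. The two remarks below are not
needed for it.

\begin{remark}[Jagged interfaces]
It is enough that (G1) and (G2) hold for the image of the partition under a
bi-Lipschitz homeomorphism $\Psi$ of $\overline\Omega$; then $C$ also depends
on the Lipschitz constants of $\Psi$ and $\Psi^{-1}$. Indeed, (G1) and (G2)
play no role before \eqref{count}. From there on, the elements enter only
through their incidences, their connectedness, the bounds on their diameters
and areas, and the fact that $u(y)$ is a convex combination of nodal values.
All of this survives the map $\Psi$, with $h$ changed by a constant factor, so
the argument can be carried out in the image. An edge may thus be a staircase
with an unbounded number of steps. We make no claim for the general uniform
domains of \cite{KRW}.
\end{remark}

\begin{remark}[The penalty parameter]
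The constant $C$ can be taken independent of $\delta\ge\delta_0$, as it is for
vertex constraints in the isogeometric setting of \cite{ST}. The parameter
enters only through \eqref{equiv}. Let $J_i(u)$ be the part of $|u|_i^2$ that
comes from jump links. Then \eqref{equiv} holds uniformly in $\delta$ with
$|u|_i^2+\delta J_i(u)$ in place of $|u|_i^2$. In Lemma~\ref{extension}, choose
$p^*$ so that its location depends only on $x_p$. For a jump link $\ell=(p,q)$
in $Q$ we then have $\partial_\ell\theta=0$, and $p^*$ and $q^*$ are joined by
jump links at one vertex. So only jump links are needed on the right of
\eqref{link}, and $J_i(z)\preceq J_i(w_i)+J_j(w_j)$. The proof of
Lemma~\ref{key} now applies with the new seminorms.
\end{remark}

\end{document}
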